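# Collusion-Proof Incentives in Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incentive equilibrium of a multi-player mean-payoff game, a leader assigns strategies to her followers and pays them for compliance. We ask what she can achieve when the followers can also pay each other. We call a profile *collusion-proof* if, after every history, no coalition of followers can increase the sum of its payoffs. All games are deterministic and turn-based, and all strategies are pure. Our main result is that it is undecidable whether the leader can obtain a given payoff in a collusion-proof profile. This holds for five followers and games with finitely many outcomes. For such games the number five is optimal: with at most four followers the problem is decidable, although with four an optimal profile need not exist. For arbitrary mean-payoff games with rewards in $[0,1]$, we approximate the leader's value up to any additive error $\varepsilon$. The running time is polynomial in the size of the game and in $1/\varepsilon$ when the number of followers is fixed. In general it is exponential, and the approximation problem is EXPTIME-hard.

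## 1 Introduction

In a multi-player mean-payoff game, the players move a token through a finite graph, and each is paid the limit average of his own edge rewards. Gupta, Deepak, Padarthi, Schewe and Trivedi [11] introduced *incentive equilibria* for these games. A leader proposes a strategy profile and supports it by non-negative payments to her followers. They showed that an optimal proposal exists and that the associated decision problem is NP-complete. They also showed that subgame perfection is free. After a deviation, the leader promises the remaining followers more than the largest reward for punishing the deviator. As nobody deviates, she never has to keep this promise.

Such a promise invites collusion. A follower can deviate in order to trigger the payments, and collect a share from those who receive them. The model already lets utility flow from the leader to her followers, so it is natural to let it flow between followers too. We therefore ask how much the leader can keep if her proposal must withstand side payments in every subgame.

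**Example 1.** There are three followers, and rewards are listed as (leader; 1, 2, 3). Follower 1 owns the initial vertex and a second vertex $v_1$. From the initial vertex he moves to $v_1$ or to a sink $t_0$ with rewards $(3;0,0,0)$. From $v_1$ he moves to a sink $t_2$ with rewards $(0;0,1,0)$ or to a sink $t_3$ with rewards $(0;0,0,1)$.

Follower 1 is indifferent, so an incentive equilibrium gives the leader $3$. To stop coalitions at the initial vertex only, it suffices to pay him $1$ at $t_0$, which leaves her $2$.

Now consider the subgame at $v_1$ as well, and suppose that it prescribes $t_2$. Follower 2 then gets at least $1$. Followers 1 and 3 must get at least $1$ together, or 3 would bribe 1. The coalition of all followers can enter this subgame, so it must receive at least $2$ on the prescribed play. The leader keeps only $1$, which she achieves by paying Follower 1 the amounts $2,1,0$ at $t_0,t_2,t_3$. ∎

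Promises made off the prescribed play thus have a real price. We show that this price can depend on an arbitrary computation, which is carried out on the promises themselves.

***Related Work.*** The closest work is [11]. Constrained existence in mean-payoff games is NP-complete for pure Nash equilibria [20] and for pure subgame-perfect equilibria [5]. It is undecidable for randomised Nash equilibria [20]. Our undecidability proof uses no randomisation. Coalitions *without* side payments have been studied in mean-payoff games through robust equilibria [3] and the core [12].

Our stability condition is a transferable-utility form of Rubinstein's strong perfect equilibrium [18]. Related conditions are bribe-proofness [19], collusion resilience [17], and the core of an extensive game [6]. The power of promises that never fall due is the subject of $k$-implementation [15]. Subsidies against coalitions appear in the cost of stability [2], and in Goubko's work on incentive schemes as surveyed in [16]. Liu, Farina and Ozdaglar [13] minimise coalitional gains in one-shot games. To our knowledge, optimal payments against coalitions in all subgames of a game on a graph have not been studied.

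We borrow several ideas. Promised payoffs serve as state variables in [1], and games between a Prover and a Challenger characterise subgame perfection in [4]. Our rounding problem resembles carpool scheduling [10], and one of our two solutions uses the tight-set argument for submodular functions [9]. The encoding of two counters by one number is Minsky's [14].

***Contributions.*** We characterise collusion-proof profiles by a zero-sum game in which every follower has an account, and money can only be taken from a follower who deviates (Theorem 1). This yields the following results.

- For games with finitely many outcomes, the leader's threshold problem is decidable for at most four followers (Theorem 3) and undecidable for five (Theorem 4).
- In contrast to the existence theorem of [11], an optimal profile can fail to exist with four followers (Theorem 5).
- For rewards in $[0,1]$, the value has an additive approximation scheme that is fully polynomial for every fixed number of followers and exponential in general (Theorem 2). With an unbounded number of followers, approximation is EXPTIME-hard (Theorem 6).

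***Organisation.*** Section 2 defines collusion-proof profiles. Section 3 gives the characterisation and the algorithms, and Section 4 the negative results. Section 5 discusses open cases. The EXPTIME-hardness proof is in the appendix.

## 2 Collusion-proof incentive equilibrium

**Definition 1 (Multi-player Mean-Payoff Game).** A game $\mathcal G=(P,V,(V_p)_{p\in P},v_0,E,(r_p)_{p\in P})$ consists of

- a finite set $P=\{l\}\cup F$ of players, with a leader $l$ and $k=|F|\ge1$ followers,
- a finite directed graph $(V,E)$ without dead ends, with an initial vertex $v_0$,
- a partition $(V_p)_{p\in P}$ of $V$, and
- reward functions $r_p:E\to\mathbb Q$.

*Histories* and *plays* are the finite and infinite paths from $v_0$. The *raw payoff* of $p$ on an infinite path $\pi=w_0w_1\dots$ is
$$r_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i<n}r_p(w_i,w_{i+1}).$$
A *strategy profile* $\sigma$ selects a successor after every history. We write $\pi_h$ for the play that starts with $h$ and then follows $\sigma$. The *prescribed play* is $\pi_{v_0}$.

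An *incentive profile* $\iota$ assigns a payment $\iota_p(h)\ge0$ to each follower $p$ after each history $h$. We write $\iota_p(\pi)$ for the limit inferior of the average payment along $\pi$, and require it to be finite. The *overall payoffs* are
$$\rho_p=r_p+\iota_p\quad(p\in F),\qquad \rho_l=r_l-\sum_{p\in F}\iota_p .$$

For a set $C$ of players, put $r_C(\pi)=\sum_{p\in C}r_p(\pi)$, and likewise $\rho_C(\pi)$. For a vector $x$, put $x(C)=\sum_{p\in C}x_p$. The followers' payoff vectors are $r(\pi),\rho(\pi)\in\mathbb R^F$. We write $e_p$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|\mathcal G\|$ for the encoding length of $\mathcal G$.

**Definition 2 (Collusion-Proof Profile).** Let $C\subseteq F$. A *$C$-deviation at $h$* is a play that extends $h$ and on which all players outside $C$ follow $\sigma$ after $h$. The profile $(\sigma,\iota)$ is *collusion-proof* if
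$$\rho_C(\pi)\le\rho_C(\pi_h)$$
for every history $h$, every $C\subseteq F$ and every $C$-deviation $\pi$ at $h$.

The inequality fails exactly when the members of $C$ can share the proceeds of $\pi$ so that all of them gain. For singletons $C$, the condition is the subgame perfection of [11].

**Definition 3 (Value and Equilibrium).** The *value* $\mathrm{val}(\mathcal G)$ is the supremum of $\rho_l(\pi_{v_0})$ over all collusion-proof profiles. A profile that attains it is a *collusion-proof incentive equilibrium*. The leader *can obtain* $\theta$ if some collusion-proof profile has $\rho_l(\pi_{v_0})\ge\theta$. The *threshold problem* asks this for a given game and rational $\theta$.

A *terminal* is a vertex whose only outgoing edge is a loop. A game has *terminal rewards* if all edges other than these loops have reward $0$ for all players. A game has *finitely many outcomes* if, in each strongly connected component, all cycles have the same mean reward vector. This vector is then the raw payoff of every play that ends in the component. Games with terminal rewards have finitely many outcomes.

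Shifting all rewards by a constant, or scaling them by a positive one, transforms the obtainable payoffs in the same way. We therefore assume throughout that rewards are non-negative.

## 3 Characterisation and construction

We first replace profiles by strategies in a zero-sum game with real-valued accounts. We then move the accounts to a grid and solve the resulting finite game.

### 3.1 The account game

For $x,x'\in\mathbb R^F$, write $x\to_p x'$ if $x'(F)=x(F)$ and $x'_q\ge x_q$ for all $q\ne p$. Thus $p$ gives money to the other followers. This implies $x'(C)\le x(C)$ whenever $p\in C$.

**Definition 4 (Account Game).** Prover and Challenger play in rounds on positions $(v,x)\in V\times\mathbb R^F$. In a round, Prover recommends a successor $w$ of $v$.

- If $v\in V_l$, the next position is $(w,x)$.
- If $v\in V_p$ with $p\in F$, Challenger may accept, which leads to $(w,x)$. He may instead choose another successor $w'$, in which case we say that $p$ *deviates*. Prover then chooses $x'$ with $x\to_p x'$, and the next position is $(w',x')$.

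Prover wins a run with path $\pi$ and accounts $x^0,x^1,\dots$ if
$$r_C(\pi)\le x^n(C)\tag{1}$$
for all $n$ and all $C\subseteq F$ such that only members of $C$ deviate from round $n$ on. Let $U(v)$ be the set of all $x$ for which Prover has a winning strategy from $(v,x)$.

In (1), the sequence $x^i(C)$ does not increase for $i\ge n$. Hence the winning condition is prefix independent. Put $\mathrm{Pre}_p(A)=\{x:\exists x'\in A,\ x\to_px'\}$, and note that $\mathrm{Pre}_p(A)\supseteq A$. With $w$ ranging over the successors of $v$, we get
$$U(v)=\begin{cases}
\{x: x\ge r(v^\omega)\}&\text{if $v$ is a terminal,}\\
\bigcup_wU(w)&\text{for other }v\in V_l,\\
\bigl(\bigcup_wU(w)\bigr)\cap\bigcap_w\mathrm{Pre}_p(U(w))&\text{for other }v\in V_p,\ p\in F.
\end{cases}\tag{2}$$

We use three further facts.

- Each $U(v)$ is upward closed, because Prover can add a fixed non-negative vector to all accounts.
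- Every $x\in U(v)$ is non-negative. If Challenger always accepts, then (1) gives $x\ge r(\pi)\ge0$.
- If $r_{\max}$ is the largest reward, then $r_{\max}\mathbf 1\in U(v)$. Prover wins by never changing the accounts.

**Theorem 1.** *Let $\pi$ be a play and $x\in\mathbb R^F$. There is a collusion-proof profile with prescribed play $\pi$ and $\rho(\pi)=x$ if and only if $x\ge r(\pi)$ and $x\in U(v)$ for all $v$ on $\pi$. The leader's payoff in such a profile is $r_P(\pi)-x(F)$.*

The formula for her payoff is immediate. The two directions are Lemmas 1 and 2.

**Lemma 1.** *If $(\sigma,\iota)$ is collusion-proof and $h$ ends in $v$, then $\rho(\pi_h)\in U(v)$.*

*Proof.* Prover recommends the moves of $\sigma$. She maintains $x\ge\rho(\pi_g)$, where $g$ is the current extension of $h$. Only deviations affect this invariant.

Suppose that $p$ deviates and produces the history $g'$. She puts $x'_q=\max\{x_q,\rho_q(\pi_{g'})\}$ for $q\ne p$, and leaves the remainder to $p$. Let $C$ consist of $p$ and all $q$ with $x'_q>x_q$. Since $\pi_{g'}$ is a $C$-deviation at $g$,
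$$x'(C)=x(C)\ge\rho_C(\pi_g)\ge\rho_C(\pi_{g'}).$$
We have $x'_q=\rho_q(\pi_{g'})$ on $C\setminus\{p\}$, so $x'_p\ge\rho_p(\pi_{g'})$. The invariant is restored.

If only members of $C$ deviate after a history $g$ with accounts $x$, then the resulting play $\pi$ is a $C$-deviation at $g$. Thus $r_C(\pi)\le\rho_C(\pi)\le\rho_C(\pi_g)\le x(C)$. ∎

**Lemma 2.** *If $x\ge r(\pi)$ and $x\in U(v)$ for all $v$ on $\pi$, then some collusion-proof profile prescribes $\pi$ and has $\rho(\pi)=x$.*

*Proof.* Prover can win from $(v_0,x)$ while recommending $\pi$ until the first deviation. Indeed, by (2) she can answer that deviation by moving to a winning position.

Let $\sigma$ consist of her recommendations, and let $x^h$ be her accounts after the history $h$. Whenever the leader herself departs from $\sigma$, restart with the accounts $r_{\max}\mathbf 1$ and a winning strategy for them. By (1), $x^h\ge r(\pi_h)$ for all $h$. The vectors $x^h$ are non-negative and have bounded sum.

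Let $d(h)$ be the length of the shortest prefix of $h$ that contains all departures from $\sigma$ in $h$. Define
$$\iota_p(h)=\begin{cases}x^h_p-r_p(\pi_h)&\text{if }|h|\ge d(h)^2,\\0&\text{otherwise.}\end{cases}$$
On a play with finitely many departures, the followers' overall payoffs equal the final accounts. In particular, $\rho(\pi_h)=x^h$. A departure at time $d$ suspends all payments from time $d$ to time $d^2-1$. As payments are bounded, every play with infinitely many departures has $\rho=r$.

Let $\pi'$ be a $C$-deviation at $h$. If it has finitely many departures, then $\rho_C(\pi')\le x^h(C)$, because the sum of the accounts of $C$ does not increase after $h$. Otherwise $\rho_C(\pi')=r_C(\pi')\le x^h(C)$ by (1). ∎

Taking $x=r_{\max}\mathbf 1$ shows that collusion-proof profiles always exist.

### 3.2 Rounding the accounts

Fix $\delta>0$, and call the elements of $(\delta\mathbb Z)^F$ *grid vectors*. Let $U^\delta(v)\subseteq U(v)$ contain the grid vectors from which Prover wins using grid vectors only. We write $\lfloor t\rfloor_\delta$ and $\lceil t\rceil_\delta$ for $t$ rounded down and up to a multiple of $\delta$.

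Rounding each account separately would not preserve the total, and a run may contain infinitely many transfers. We therefore round the claims of all coalitions at once. We use two families of non-decreasing functions $f_C$, for $C\subseteq F$:

- **(A)** $f_C(t)=\lceil t\rceil_\delta+\delta\binom{|C|}2$.
- **(B)** $f_C(t)=\lfloor t\rfloor_\delta$ if $|F\setminus C|=1$, and $f_C(t)=\lfloor t\rfloor_{2\delta}$ otherwise.

A grid vector $y$ *covers* $x$ if $y(C)\ge f_C(x(C))$ for all $C\subseteq F$. For (B) we also require $y(F)=x(F)\in2\delta\mathbb Z$. So (A) uses a little extra money, while (B) uses none.

**Lemma 3.** *Consider (A) with any $k$, or (B) with $k\le4$. If $y$ covers $x$ and $x\to_px'$, then some grid vector $y'$ with $y\to_py'$ covers $x'$.*

*Proof.* Put $f(C)=f_C(x'(C))$. For every $C\ni p$ we have $x'(C)\le x(C)$, and hence $y(C)\ge f(C)$.

Starting from $y$, let $p$ give amounts $\delta$ to other followers, one at a time, for as long as this is possible without violating these inequalities. The inequality for $\{p\}$ makes the process stop. Let $y'$ be the result, and call $C\ni p$ *tight* if $y'(C)=f(C)$. Every $q\ne p$ lies outside some tight set, since otherwise $q$ could receive another $\delta$.

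It remains to show $y'(S)\ge f(S)$ for non-empty $S\subseteq F\setminus\{p\}$. In particular, we may assume $k\ge2$.

*Case (A).* Rescale so that $\delta=1$. We claim that
$$f(C)+f(D)\le f(C\cup D)+f(C\cap D).\tag{3}$$
This is trivial if $C$ and $D$ are comparable. Otherwise, the ceilings on the left exceed those on the right by at most $1$ in total. The binomial terms on the right exceed those on the left by $|C\setminus D|\cdot|D\setminus C|\ge1$. This proves (3).

For tight $C$ and $D$, (3) gives $y'(C\cup D)+y'(C\cap D)\le f(C\cup D)+f(C\cap D)$. Both sets contain $p$, so both are tight. Hence the intersection of all tight sets, which is $\{p\}$, is tight. Using (3) and $f(\emptyset)=0$,
$$y'(S)=y'(S\cup\{p\})-y'_p\ge f(S\cup\{p\})-f(\{p\})\ge f(S).$$

*Case (B).* Rescale so that $\delta=\frac12$. The total is then an integer. For $J\subseteq F\setminus\{p\}$, let $b(J)=\lceil x'(J)\rceil_{1/2}$ if $|J|=1$, and $b(J)=\lceil x'(J)\rceil$ otherwise. Taking complements, we have $y'(J)\le b(J)$ for all such $J$. Moreover, every $q\ne p$ belongs to a set $J$ for which equality holds.

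Choose a minimal family $J_1,\dots,J_m$ of sets with equality whose union contains $S$. There are at most three followers other than $p$. Naming them $1,2,3$ in a suitable order, we are in one of the following situations.

1. The sets $J_i$ partition $S$. Then $y'(S)=\sum_ib(J_i)\ge x'(S)$.
2. The indicator vectors of the $J_i$ sum to that of $S$ plus one unit vector $e_q$. Then $y'(S)\ge\sum_ib(J_i)-b(\{q\})$. This is a multiple of $\frac12$ greater than $x'(S)-\frac12$, so it is at least $\lfloor x'(S)\rfloor_{1/2}$.
3. $S=\{1\}$ and $J_1=\{1,2,3\}$. Then $y'(S)\ge b(\{1,2,3\})-b(\{2,3\})$.
4. $S=\{1,2\}$, $J_1=\{1,3\}$ and $J_2=\{2,3\}$. Then $y'(S)\ge b(\{1,3\})+b(\{2,3\})-2b(\{3\})$.

In the last two situations, the bound is an integer greater than $x'(S)-1$, so it is at least $\lfloor x'(S)\rfloor$. This equals $f(S)$, because $|F\setminus S|\ge2$. ∎

**Corollary 1.** *Let $y$ cover $x\in U(v)$. Under (A), $y\in U^\delta(v)$. The same holds under (B) if $k\le4$ and all raw payoffs of infinite paths are multiples of $2\delta$.*

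*Proof.* Prover simulates a winning strategy from $(v,x)$, and uses Lemma 3 to keep her actual accounts $y^n$ covering the simulated accounts $x^n$. Whenever (1) applies,
$$y^n(C)\ge f_C(x^n(C))\ge f_C(r_C(\pi))\ge r_C(\pi).\qquad∎$$

### 3.3 Computing the value

In this subsection rewards lie in $[0,1]$. We use two published algorithms.

- **[8, Theorem 1].** Consider a two-player game with $n$ vertices and $d$-dimensional integer weights of absolute value at most $w$. One player wants all limit-inferior averages to be non-negative. The winning regions can be computed in time $(dnw)^{O(d^2)}$. These games are determined, since the objective is Borel.
- **[20].** Given a multi-weighted graph and two threshold vectors, one can decide in polynomial time whether some infinite path from a given vertex has its vector of limit-inferior averages between the thresholds. Edge weights reduce to the vertex weights used there by passing to the line graph.

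**Lemma 4.** *Let $1/\delta$, $1/\eta$ and $N$ be positive integers, and let $\Omega$ be the set of non-negative grid vectors with sum at most $N$. In time $(\|\mathcal G\|\,|\Omega|/\eta)^{O(k^2)}$ one can compute sets $W(v)\subseteq\Omega$ such that*

1. *$U^\delta(v)\cap\Omega\subseteq W(v)$, and*
2. *from $(v,y)$ with $y\in W(v)$, Prover can use grid vectors only and ensure (1) in the relaxed form $r_C(\pi)\le y^n(C)+2\eta|C|$.*

*Proof.* Round the rewards down to multiples of $\eta$, and call the result $r'$. A *task* is a pair $(C,z)$ with $\emptyset\ne C\subseteq F$ and $z\in\{-\eta,0,\eta,\dots,1\}^C$. A round is *critical* for this task if it starts with accounts $y$ such that $y(C)<z(C)$, and no follower outside $C$ deviates in it.

For $W\subseteq V\times\Omega$, let $\Gamma(W,C,z)$ be the account game on $V\times\Omega$ with the following objective.

- Challenger wins as soon as a position outside $W$ is reached.
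- Otherwise, Prover wins at the end of the first non-critical round.
- If neither happens, Challenger wins if and only if $r'_p(\pi)\ge z_p$ for all $p\in C$.

Split each round into three moves, put the weights $(r'_p-z_p)/\eta$ on one of them, and add two sinks. This gives a game of the kind solved in [8].

Start with $W=V\times\Omega$. Repeatedly remove from $W$ the positions from which Challenger wins some $\Gamma(W,C,z)$, until nothing changes. Let $W(v)=\{y:(v,y)\in W\}$. There are at most $|V||\Omega|+1$ iterations and at most $2^k(1/\eta+2)^k$ tasks, which gives the time bound.

*Item 1.* Suppose that $W$ still contains all positions $(v,y)$ with $y\in U^\delta(v)\cap\Omega$. A winning grid strategy stays among these positions. It admits no run in which all rounds are critical and $r'_p(\pi)\ge z_p$ on $C$, since such a run has $r_C(\pi)\ge z(C)>y^0(C)$. So none of these positions is removed.

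*Item 2.* On termination, Prover wins every $\Gamma(W,C,z)$ from every position of $W$. She serves the tasks cyclically, in phases of at least one round. In a phase for $(C,z)$, she plays her winning strategy for $\Gamma(W,C,z)$. The phase ends after a round that is not critical, or after which the average of $r'_p$ over the whole run so far is below $z_p$ for some $p\in C$. As her strategy wins and mean payoffs are prefix independent, every phase ends, and it ends in $W$.

Suppose that only members of $C\neq\emptyset$ deviate from round $n$ on. For $p\in C$, let $z_p$ be the largest multiple of $\eta$ strictly below $r'_p(\pi)$. Eventually all these averages stay above $z_p$, so late phases for $(C,z)$ end with a non-critical round. Hence $y^i(C)\ge z(C)$ for some $i\ge n$, and
$$y^n(C)\ge y^i(C)\ge z(C)\ge r_C(\pi)-2\eta|C|.\qquad∎$$

**Theorem 2.** *Given a game with $k$ followers and rewards in $[0,1]$, and a rational $\varepsilon\in(0,1)$, one can compute $\mathrm{val}(\mathcal G)$ up to an additive error $\varepsilon$ in time $(\|\mathcal G\|/\varepsilon)^{O(k^3)}$.*

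*Proof.* Apply Lemma 4 with $1/\delta=1/\eta=\lceil(k+1)^2/\varepsilon\rceil$ and $N=2k+2$. Consider pairs $(y,z)$ with $y\in\Omega$ and $z\in\{0,\delta,\dots,1\}^P$. Call such a pair *feasible* if some play $\pi$ stays in $\{v:y\in W(v)\}$ and satisfies $r(\pi)\le y$ and $r_p(\pi)\ge z_p$ for all $p\in P$. Feasibility is decided by [20]. Output the maximum $A$ of $z(P)-y(F)$ over all feasible pairs. The time bound follows from $|\Omega|\le(N/\delta+1)^k$.

If $y\in W(v)$, then $y+2\delta\mathbf 1\in U(v)$ by Lemma 4. Theorem 1 therefore gives $\mathrm{val}(\mathcal G)\ge A-2k\delta\ge A-\varepsilon$.

Conversely, the accounts $\mathbf 1$ show that the leader can obtain $-k$. Take any $\pi$ and $x$ as in Theorem 1 that give her at least $-k$. Then $x(F)\le2k+1$. Put $y_p=\lceil x_p\rceil_\delta+(k-1)\delta$. This vector covers $x$ under (A), and $y(F)\le x(F)+k^2\delta\le N$. By Corollary 1 and Lemma 4, $y\in W(v)$ for all $v$ on $\pi$. With $z_p=\lfloor r_p(\pi)\rfloor_\delta$, the pair $(y,z)$ is feasible. Thus
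$$A\ge r_P(\pi)-x(F)-(k^2+k+1)\delta .$$
Taking the supremum gives $A\ge\mathrm{val}(\mathcal G)-\varepsilon$. ∎

**Theorem 3.** *The threshold problem is decidable for games with finitely many outcomes and at most four followers.*

*Proof.* Scale the rewards into $[0,1]$, and scale the threshold $\theta$ with them. Choose an integer $1/\delta$ such that $\theta$ and all raw payoffs are multiples of $2\delta$. Apply Lemma 4 with $\eta=\delta/(2k+1)$ and $N=k+1+\lceil|\theta|\rceil$. Both $r_C(\pi)$ and $y^n(C)$ are multiples of $\delta$, and $2\eta|C|<\delta$. The relaxed condition thus implies (1), so $W(v)\subseteq U(v)$.

We claim that the leader can obtain $\theta$ if and only if there are $y\in\Omega$ and a play $\pi$ within $\{v:y\in W(v)\}$ such that
$$r(\pi)\le y\quad\text{and}\quad r_P(\pi)-y(F)\ge\theta .$$
For each $y$ this is a graph search, because the raw payoffs depend only on the component in which $\pi$ ends.

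Sufficiency follows from Theorem 1. For necessity, take $\pi$ and $x$ as in that theorem. By upward closure we may assume that $x(F)$ equals $T=r_P(\pi)-\theta\in2\delta\mathbb Z$. Fix a follower $p$. The vector $Te_p$ covers itself under (B), and $Te_p\to_px$ because $x\ge0$. By Lemma 3, some $y$ covers $x$. Then $y(F)=T\le N$, and $y\ge r(\pi)$ because raw payoffs are multiples of $2\delta$. Corollary 1 and Lemma 4 give $y\in W(v)$ for all $v$ on $\pi$. ∎

## 4 Complexity

### 4.1 Pooling systems

We want to use the accounts as registers. Equation (2) does not directly provide conjunction, because Prover decides which successor counts as a deviation. We first build a gadget that takes this decision away from her.

For $\tau\ge0$, let $\Delta_\tau=\{u\in\mathbb R^F_{\ge0}:u(F)=\tau\}$. For $g\in\mathbb N^F$, $C\subseteq F$ and $Z\subseteq\Delta_\tau$, define
$$[g]=\{u\in\Delta_\tau:u\ge g\},\qquad R_C(Z)=\{u\in\Delta_\tau:\exists u'\in Z\ \ \forall q\notin C:\ u'_q\ge u_q\}.$$
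The operator $R_C$ pools the money of $C$ and lets it be given to anyone. We write $R_{pq}$ for $R_{\{p,q\}}$.

**Definition 5 (Pooling System).** A *pooling system* has finitely many set variables, one of which is the *root*. Each variable $X$ has one equation, of the form
$$X=[g],\qquad X=Y\cup Z,\qquad\text{or}\qquad X=Y\cap R_{pq}(Z)\quad(p\ne q).$$
Every cycle of dependencies must pass through the argument of some $R_{pq}$.

The right-hand sides are monotone, so there are a least and a greatest solution over each $\Delta_\tau$.

Given a pooling system and an integer $M\ge1$, we build two games $\mathcal G^\nu$ and $\mathcal G^\mu$ on the same graph. Each variable is a vertex, and the root is initial.

- For $X=[g]$, the vertex $X$ is a terminal with follower rewards $g+M\mathbf 1$.
- For $X=Y\cup Z$, it belongs to the leader and has successors $Y$ and $Z$.
- For $X=Y\cap R_{pq}(Z)$, it belongs to $p$, and its successors are $Y$ and a new vertex $X'$. The vertex $X'$ belongs to $q$. Its successors are $Z$ and a new terminal with follower rewards $M\mathbf 1-Me_p+Me_q$.

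Let $K\ge(k+1)M$ be an integer that is at least the sum of the follower rewards at every terminal. The leader owns the terminals, and her reward there makes the sum of all rewards equal to $K$. On all other edges she gets $0$. On those edges each follower gets $0$ in $\mathcal G^\nu$ and $2M$ in $\mathcal G^\mu$. Thus $\mathcal G^\nu$ has terminal rewards, and both games have finitely many outcomes.

**Lemma 5.** *Let $0\le\tau<M$. The leader can obtain $K-kM-\tau$ in $\mathcal G^\nu$ if and only if the root is non-empty in the greatest solution over $\Delta_\tau$. The same holds for $\mathcal G^\mu$ and the least solution.*

*Proof.* Restrict all sets of accounts to the non-negative vectors with sum $T=kM+\tau$. A run through such vectors that never reaches a terminal is won by Prover in $\mathcal G^\nu$. It is lost in $\mathcal G^\mu$, because there $r_F(\pi)=2kM>T$.

Given any solution of (2), Prover can keep a run inside it, and Challenger can keep a run outside it. Hence $U$ is the greatest solution of (2) in $\mathcal G^\nu$ and the least in $\mathcal G^\mu$.

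Identify $\Delta_\tau$ with $B=\Delta_\tau+M\mathbf 1$. We show that the solutions of (2) correspond to those of the pooling system. Consider an equation $X=Y\cap R_{pq}(Z)$. The set of its new terminal is $B'=B-Me_p+Me_q$. Vectors in $\mathrm{Pre}_p(B)$ have $x_p\ge M$, whereas vectors in $\mathrm{Pre}_q(B')$ have $x_p\le\tau$. So
$$\mathrm{Pre}_p(B)\cap\mathrm{Pre}_q(B')=\emptyset.\tag{4}$$
Using the names of the vertices for their sets, (2) reads
$$X=(Y\cup X')\cap\mathrm{Pre}_p(Y)\cap\mathrm{Pre}_p(X'),\qquad X'=(B'\cup Z)\cap\mathrm{Pre}_q(B')\cap\mathrm{Pre}_q(Z).$$

If $Y\subseteq B$, then (4) and $X'\subseteq\mathrm{Pre}_q(B')$ reduce the first equation to $X=Y\cap\mathrm{Pre}_p(X')$. In particular $X\subseteq B$. By induction along the acyclic dependencies that avoid the arguments of the $R_{pq}$, every variable is contained in $B$. Then $Z\subseteq B$, and (4) reduces the second equation to $X'=B'\cap\mathrm{Pre}_q(Z)$.

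For $Z\subseteq B$ we also have
$$B\cap\mathrm{Pre}_p\bigl(B'\cap\mathrm{Pre}_q(Z)\bigr)=R_{pq}(Z).$$
The inclusion $\subseteq$ holds because only $p$ and $q$ give money away. For $\supseteq$, let $x''\in Z$ witness $x\in R_{pq}(Z)$, and put $x'=x''-Me_p+Me_q\in B'$. Since $x'_q\ge2M>x_q$, we have $x\to_px'\to_qx''$.

So every solution of (2) solves the pooling system. Conversely, the same identities show that every solution of the pooling system extends to one of (2), by putting $X'=B'\cap\mathrm{Pre}_q(Z)$. These maps are mutually inverse and preserve inclusion. Hence $U(v_0)$ is the root of the greatest or least solution, respectively.

Suppose that the leader can obtain $K-T$, which is positive. Then the prescribed play $\pi$ reaches a terminal, so $r_P(\pi)=K$. Theorem 1 gives winning accounts at $v_0$ with sum at most $T$, and upward closure gives some with sum exactly $T$.

Conversely, let $x$ belong to the root. At a union, move to an operand that contains $x$. At $X=Y\cap R_{pq}(Z)$, move to $Y$. This path reaches a terminal, and $x$ belongs to every set along it. Theorem 1 gives the leader $K-T$. ∎

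We use nested expressions as abbreviations, with fresh variables for subexpressions. Intersections are read from left to right. The sets $\Delta_\tau=[0]$ and $\emptyset=[Me_p]$ are available. We may also intersect with the following sets, where $C=\{p,q_1,\dots,q_j\}$ and $j\ge1$.

- $R_C(Z)=R_{pq_1}(R_{pq_2}(\cdots R_{pq_j}(Z)))$. No step on the right decreases a coordinate outside $C$. Conversely, the first $j-1$ steps can move all money of $q_1,\dots,q_{j-1}$ to $p$, after which the last step reaches the target.
- $\{u:u(C)\ge n\}=R_C([ne_p])$, for $n\in\mathbb N$.

### 4.2 Five followers

**Theorem 4.** *The threshold problem is undecidable for games with five followers and non-negative integer terminal rewards.*

Let $F=\{1,\dots,5\}$, $\tau=15$ and $M=16$. We use the coordinates $z=u-3\cdot\mathbf 1$, in which
$$\Delta=\Delta_{15}=\{z:z(F)=0,\ z\ge-3\cdot\mathbf 1\}.$$
So far we can test $z(C)\ge0$ for coalitions with $|C|\ge2$. With five followers we can derive tests with other coefficients.

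**Lemma 6.** *For $m\in\{1,2,3\}$, the set $\Lambda_m=\{(s,-s,ms,-ms,0):0\le s\le1\}$ is defined by a pooling system without cycles.*

*Proof.* For distinct followers $i,j$, let $a,b,c$ be the other three in increasing order. Define
$$H_1(i,j)=\{z_a+z_b+z_c\ge0\},$$
$$H_{m+1}(i,j)=R_{\{a,b,c\}}\bigl(\Delta\cap\{z_a+z_b\ge0\}\cap\{z_a+z_c\ge0\}\cap H_m(a,j)\bigr).$$
Each of these sets has the form $R_C(\cdot)$, so we may intersect with it. We claim the following for $m\le3$ and $z\in\Delta$.

1. If $z\in H_m(i,j)$, then $z_i+mz_j\le0$.
2. If $z_i+mz_j=0$ and $|z_j|\le1$, then $z\in H_m(i,j)$.

Both are clear for $m=1$. For the first claim, let $z'$ witness $z\in H_{m+1}(i,j)$. Adding the two pair tests gives
$$z'_a\ge-(z'_a+z'_b+z'_c)=z'_i+z'_j .$$
Since $z'_i\ge z_i$ and $z'_j\ge z_j$, induction yields $z_i+(m+1)z_j\le z'_a+mz'_j\le0$.

For the second claim, let $z_j=s$ and $z_i=-(m+1)s$. Keep these two coordinates, and put $z'_a=-ms$ and $z'_b=z'_c=ms$. This vector lies in $\Delta$, passes both pair tests, and belongs to $H_m(a,j)$ by induction.

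Now consider
$$\{z_1\ge0,\ z_2\ge-1\}\cap\{z_1+z_2\ge0\}\cap\{z_3+z_4\ge0\}\cap H_m(3,2)\cap H_m(4,1),$$
whose first operand is $[3e_1+2e_2]$. It contains $\Lambda_m$ by the second claim. By the first claim, its elements satisfy $z_3+mz_2\le0$ and $z_4+mz_1\le0$. These add up to $(z_3+z_4)+m(z_1+z_2)\le0$. Hence both of them, and both pair tests, hold with equality. The set is therefore $\Lambda_m$. ∎

*Proof of Theorem 4.* Identify $s\in[0,1]$ with $(s,-s,s,-s,0)\in\Lambda_1$. The singleton $\{1\}$ is then the set $[(4,2,4,2,3)]$. For $Y,Z\subseteq\Lambda_1$ and $m,n\in\{1,2,3\}$, put
$$Y\sqcap Z=Y\cap R_{34}(Z),\qquad \langle m/n\rangle Y=\Lambda_1\cap R_{34}\bigl(\Lambda_m\cap R_{12}(\Lambda_n\cap R_{34}(Y))\bigr).$$
On all three segments, $z_1+z_2=0$ and $z_3+z_4=0$. An $R_{34}$-step between them decreases neither $z_1$ nor $z_2$, and so preserves both. Likewise, an $R_{12}$-step preserves $z_3$ and $z_4$. Consequently
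$$Y\sqcap Z=Y\cap Z,\qquad\langle m/n\rangle Y=\{s\in[0,1]:ms/n\in Y\}.$$

Take a deterministic two-counter machine that starts at instruction $1$ with both counters zero. It is undecidable whether it halts [14]. Encode the counter values $(\alpha,\beta)$ by $2^{-\alpha}3^{-\beta}$. We introduce the equations
$$Q_2=\{1\}\cup\langle2\rangle Q_2,\qquad Q_3=\{1\}\cup\langle3\rangle Q_3,\qquad Q=Q_3\cup\langle2\rangle Q,$$
and one equation for each instruction $i$:

| Instruction $i$ | Equation |
|---|---|
| increment $\alpha$, go to $j$ | $X_i=\langle1/2\rangle X_j$ |
| increment $\beta$, go to $j$ | $X_i=\langle1/3\rangle X_j$ |
| if $\alpha=0$ go to $j$, else decrement $\alpha$ and go to $j'$ | $X_i=(Q_3\sqcap X_j)\cup\langle2\rangle(Q\sqcap X_{j'})$ |
| if $\beta=0$ go to $j$, else decrement $\beta$ and go to $j'$ | $X_i=(Q_2\sqcap X_j)\cup\langle3\rangle(Q\sqcap X_{j'})$ |
| halt | $X_i=\emptyset$ |

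The root is $\{1\}\sqcap X_1$. Every dependency cycle passes through the argument of a pooling operator, so this is a pooling system.

Consider any solution. All the named variables are subsets of $\Lambda_1$. A positive number can be doubled or tripled only finitely often before it exceeds $1$. So the positive elements of $Q_2$, $Q_3$ and $Q$ are exactly the numbers $2^{-\alpha}$, $3^{-\beta}$ and $2^{-\alpha}3^{-\beta}$ with $\alpha,\beta\in\mathbb N$, respectively.

For a code $s=2^{-\alpha}3^{-\beta}$, it follows that $s\in Q_3$ if and only if $\alpha=0$, and $2s\in Q$ if and only if $\alpha>0$. The second counter is symmetric. Hence the code of a non-halting configuration belongs to the variable of its instruction if and only if the same is true of the next configuration.

If the machine halts, then $1\notin X_1$ in every solution, so the root is empty.

If it does not halt, assign to $X_i$ the codes of the configurations of its run at instruction $i$. Assign to $Q_2,Q_3,Q$ the sets of positive numbers above, and evaluate the auxiliary variables and the root accordingly. Every variable is then contained in its right-hand side. By the Knaster–Tarski theorem, the greatest solution contains this assignment, so its root contains $1$.

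By Lemma 5, the leader can obtain $K-95$ in $\mathcal G^\nu$ if and only if the machine does not halt. ∎

### 4.3 Non-existence and hardness of approximation

**Theorem 5.** *Some game with four followers and finitely many outcomes has no collusion-proof incentive equilibrium.*

*Proof.* Take $M=5$ and the game $\mathcal G^\mu$ of the system
$$L=\Delta_\tau\cap\{u_1+u_2\ge1\}\cap\{u_3+u_4\ge1\}\cap\{u_1+u_4\ge1\}\cap\{u_2+u_3\ge1\},$$
$$X=[e_2+e_4]\cup(L\cap R_{12}(X))\cup(L\cap R_{34}(X)),$$
with root $[e_1+e_3]\cap R_{12}(X)$.

For $\tau=2$ we have $L=\{(s,1-s,s,1-s):0\le s\le1\}$. An $R_{12}$-step or $R_{34}$-step within $L$ preserves $s$. So the least solution has $X=\{(0,1,0,1)\}$, and its root is empty.

For $\tau=2+2/n$ with an integer $n\ge1$, consider the vectors
$$u(i,j)=\Bigl(1+\frac{1-i}n,\ \frac in,\ 1+\frac{1-j}n,\ \frac jn\Bigr),\qquad0\le i,j\le n,\quad|i-j|\le1 .$$
They lie in $L$. Changing $i$ is an $R_{12}$-step, changing $j$ is an $R_{34}$-step, and $u(n,n)\in[e_2+e_4]$. Increasing $i$ and $j$ alternately shows that $u(0,0)$ belongs to $X$, and hence to the root, in every solution.

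By Lemma 5, the leader can obtain $K-22-2/n$ for every $n$, but she cannot obtain $K-22$. ∎

Pooling systems also show that the exponential running time in Theorem 2 cannot be made polynomial when the number of followers is unbounded. The proof is in the appendix.

**Theorem 6.** *When the number of followers is part of the input, approximating the value up to an additive error $\varepsilon$ is EXPTIME-hard. This holds for terminal rewards in $[0,1]$ and $1/\varepsilon$ given in unary.*

## 5 Discussion

Side payments change the nature of the leader's problem. She can no longer finance a punishment by a promise that costs her nothing, because the money has to come from the deviator's account. With at most four followers and finitely many outcomes, these transfers can be carried out exactly on a grid. With five followers they can multiply and divide, and the threshold problem becomes undecidable. A small reserve, of order $k^2\delta$, nevertheless keeps arbitrarily many transfers on a grid of width $\delta$.

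Theorem 3 needs finitely many outcomes, because the raw payoffs must lie on the grid. We leave open whether the threshold problem is decidable for general mean-payoff games with two, three or four followers. We also leave open whether equilibria always exist with two or three followers, and what happens when the size of coalitions is bounded.

## Appendix: Proof of Theorem 6

EXPTIME equals alternating polynomial space [7]. Take an alternating machine together with an input, working on $m$ binary cells, where $m$ is polynomial in the input length. We may assume that all computations halt, that the head never leaves the tape, and that every non-halting state has two transitions for each symbol.

The followers are the pairs $(j,b)\in\{1,\dots,m\}\times\{0,1\}$. Let $M=m+1$ and $m\le\tau<m+1$. A vector $u\in\Delta_\tau$ *encodes* the tape $w$ if $u_{(j,w_j)}\ge1$ for all $j$. In that case all its other coordinates are below $1$. Write $R_j$ for the operator that pools $(j,0)$ and $(j,1)$.

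We use a variable $X_{s,j,f}$ for each state $s$, head position $j$ and follower $f$. The index $f$ records the last write. For accepting $s$, put $X_{s,j,f}=[e_f]$. For rejecting $s$, put $X_{s,j,f}=\emptyset$.

Otherwise, suppose that on reading $b$, transition $i\in\{1,2\}$ writes $b'$, enters state $s'$ and moves to cell $j'$. Let $Y_{b,i}$ denote $X_{s',j',(j,b')}$. Let $A_b=\{u_f\ge1,\ u_{(j,b)}\ge1\}$, which is a set of the form $[g]$. Put
$$X_{s,j,f}=\begin{cases}\bigcup_b\bigl(A_b\cap R_j(Y_{b,1})\cap R_j(Y_{b,2})\bigr)&\text{if $s$ is universal,}\\[2pt]\bigcup_{b,i}\bigl(A_b\cap R_j(Y_{b,i})\bigr)&\text{if $s$ is existential.}\end{cases}$$
In every solution, $X_{s,j,f}\subseteq[e_f]$.

Let $(s,j,w)$ be a reachable configuration, let $u$ encode $w$, and let $u_f\ge1$. We show by induction on the height of the computation tree that $u\in X_{s,j,f}$ if and only if the configuration is accepting.

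This is clear for halting states. Otherwise, $u\in A_b$ exactly for $b=w_j$. Any witness for $u\in R_j(Y_{b,i})$ is at least $u$ outside cell $j$ and has coordinate $(j,b')$ at least $1$. So it encodes the tape after transition $i$. Conversely, moving all money of cell $j$ to $(j,b')$ is an $R_j$-step to a vector that encodes this tape. By induction, $u\in R_j(Y_{b,i})$ if and only if the $i$-th successor is accepting. This completes the induction.

For the initial configuration $(s_0,1,w)$, take the root
$$\Bigl[\sum_je_{(j,w_j)}\Bigr]\cap R_1(X_{s_0,1,(1,w_1)}).$$
It is non-empty if and only if the machine accepts.

We can choose $K=(k+1)M$. Put $\theta=K-kM-m$, and apply Lemma 5 with $\tau=m$ and $\tau=m+\frac12$. The value of $\mathcal G^\nu$ is at least $\theta$ if the machine accepts, and at most $\theta-\frac12$ otherwise. After dividing all rewards by $K$, they lie in $[0,1]$, and an approximation with $\varepsilon=1/(5K)$ separates the two cases. Both $K$ and the size of the game are polynomial in the input length. ∎
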